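# How Much Can Spectral Deflation Buy? Sharp Worst-Case Asymptotics for PSD Projection and the Polar Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral deflation assists a polynomial matrix filter by treating $k$ of the $n$ spectral components of its input explicitly. We determine how large $k$ must be in the worst case, asymptotically and in exact arithmetic. Let the filter use $m$ matrix products, let $m\to\infty$ and $n/m^2\to\infty$, and fix $T\ge1$. To compute $Tm$ correct bits of the positive semidefinite (PSD) projection of a matrix of norm at most one, the fraction of eigenpairs that must be deflated tends to

$$\frac12-\frac1{2(\mathcal E(T)-1)},$$

where $\mathcal E$ is the piecewise-linear interpolant of $2^T$ at the integers. Doubling the number of bits thus takes one third of the spectrum, and tripling it takes three sevenths. For the polar factor at condition number $2^{Tm}$, the fraction tends to $1-1/T$. The lower bounds allow the deflated components and all filter coefficients to depend on the input. If the sign filter must stay bounded on the spectral interval of the residual, a noninteger $T$ is replaced by $\lceil T\rceil$ in both laws. If arbitrary low-rank matrices may be supplied in place of spectral components, the required rank drops to $\Theta(n/m^2)$ for square inputs and every fixed $T>1$.

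## 1 Introduction

Polynomial filters evaluate a spectral function $f(A)$ with matrix products alone, which makes them attractive on GPUs. Sun, Kang, and Yang (2026) improve such filters by *spectral deflation*. They split off $k$ spectral components, evaluate $f$ on these directly, and apply a polynomial $p$ to the rest:

$$A=H+R,\qquad \operatorname{rank}H\le k,\qquad f(A)\approx f(H)+p(R).\tag{1}$$

They take $H$ to be the *head*, the components of largest magnitude, and prove that this reduces the error of Newton–Schulz filters. Their analysis leaves open how much could be gained from another choice of $H$ or a better $p$.

**Two targets.** First-order semidefinite programming solvers need the PSD projection $\Pi(Z)$, which applies $x_+=\max(x,0)$ to the eigenvalues of $Z$. The Muon optimizer (Jordan et al., 2024) needs $\operatorname{polar}(M)$, which replaces the singular values of $M$ by one. Both reduce to approximating the sign function. On large matrices and without deflation, $m$ products give about $m$ correct bits of $\Pi(Z)$, or handle a condition number of about $2^m$ for $\operatorname{polar}(M)$.

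**The gain.** We say that deflation achieves *gain* $T$ if the same $m$ products give $Tm$ bits, or handle condition number $2^{Tm}$, on every input. We study the following question.

> *What fraction of the spectrum must be deflated to guarantee gain $T$, if both the components and the filter are chosen as well as possible?*

We find the limiting fraction for every $T$. It differs between the two targets (Table 1).

| Gain $T$ | 1.1 | 1.5 | 2 | 2.5 | 3 | 4 | $T\to\infty$ |
|---|---|---|---|---|---|---|---|
| PSD projection | 1/12 | 1/4 | 1/3 | 2/5 | 3/7 | 7/15 | 1/2 |
| Polar factor | 1/11 | 1/3 | 1/2 | 3/5 | 2/3 | 3/4 | 1 |

*Table 1: The necessary and sufficient fraction $k/n$, in the limit $m\to\infty$, $n/m^2\to\infty$.*

**Contributions.** All results are worst-case statements in exact arithmetic, and the deflated components are supplied at no cost.

(i) We prove matching upper and lower bounds for the two laws in Table 1 (Theorem 1). Sun et al. deflate at most 2.5% of the spectrum. In our limit, no choice of components or filter guarantees a gain above 1.027 at that rank.

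(ii) For filters that stay bounded on the spectral interval of the residual, as Newton–Schulz does, the laws become staircases (Theorem 2). Any fixed gain above one then requires asymptotically a third of the spectrum for the projection, and half for the polar factor.

(iii) We show that these barriers come from the requirement that $H$ consist of spectral components. With arbitrary low-rank corrections, rank $\Theta(n/m^2)$ is necessary and sufficient for any fixed gain above one on square inputs (Theorem 3).

**Organization.** §2 gives the model (§2.1), an asymptotically optimal deflation rule (§2.2), and the theorems (§2.3). §3 discusses their scope. Appendix A covers earlier work, and Appendices B–D contain the proofs.

## 2 The Limits of Spectral Deflation

**Notation.** Throughout, $b\ge2$ and $\varepsilon=2^{-b}$. Errors are measured in the spectral norm $\|\cdot\|_2$. The letter $C$ and the notation $O(\cdot)$ denote absolute constants unless a subscript shows a dependence.

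### 2.1 The Cost of a Spectrum

A real polynomial has *cost* at most $m$ if it lies in the span of $1,x,v_1,\dots,v_m$, where each $v_i$ is a product of two elements of the span of $1,x,v_1,\dots,v_{i-1}$. It can then be applied to a symmetric matrix with $m$ products, and its degree is at most $2^m$. We consider two problems.

- **PSD projection.** Given a symmetric $n\times n$ matrix $Z$ with $\|Z\|_2\le1$, approximate $\Pi(Z)$ within $\varepsilon$.
- **Polar factor.** Given a matrix $M$ with $n$ columns and $n$ singular values in $[\varepsilon,1]$, approximate $\operatorname{polar}(M)$ within $\varepsilon$. Our lower bounds hold even for error $1/2$.

A *deflated filter* of rank $k$ and cost $m$ selects $k$ eigenpairs or singular triplets, and a polynomial $p$ of cost at most $m$. For the polar factor, $p$ is odd. The output applies $f$ exactly to the selected components and applies $p$ to the others, which we call *retained*. Both choices may depend arbitrarily on the input. The model therefore includes any normalization, shift, or padding of the deflated directions.

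Let $k_{\rm psd}(n,m,b)$ and $k_{\rm pol}(n,m,b)$ be the least ranks for which cost $m$ suffices on every input.

We call a deflated filter *bounded* if $p(x)=\frac x2(1+g(x))$ for the projection, or $p=g$ for the polar factor, where $|g|\le2$ on $[-\|R\|_2,\|R\|_2]$. The Newton–Schulz filters analyzed by Sun et al. are bounded.

**What a filter pays for.** Informally, one product resolves one octave of spectral magnitudes on both sides of zero. Two kinds of octave are nearly free. An unbounded filter can jump over a band of empty octaves. For the projection, a shift also disposes of all octaves below the level at which both signs have appeared. This second saving separates the two laws.

**Example 1 (Why one third).** Let $Z=\operatorname{diag}(1,-1,\eta,\eta,-\eta,-\eta)$ with $\eta=4\varepsilon$ small. After any one eigenpair is deflated, the residual still has norm one and eigenvalues $\pm\eta$. A bounded $g$ must rise by at least one across $[-\eta,\eta]$, so Bernstein's inequality forces $b-O(1)$ products. Deflating two eigenpairs makes the problem easy. One can remove the head $\pm1$. Alternatively, one can remove both copies of $-\eta$ and shift by $1/2$, after which $O(\log b)$ products suffice.

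### 2.2 Band Deflation

Fix $T=j+\varphi\ge1$, with $j$ an integer and $0\le\varphi<1$, and put $\mu=b/T$. Define the *height* of a spectral value by

$$\operatorname{ht}(x)=\mu^{-1}\log_2(|x|/\varepsilon)\le T.$$

A filter of cost about $\mu$ can resolve one unit of height.

For the polar factor, we identify the endpoints of $[0,T]$ and retain the singular values whose heights lie in a uniformly random arc of length one. For the projection we use Algorithm 1. In both cases we keep an outcome of the random choices that deflates the fewest components.

**Algorithm 1: Band-Deflated PSD Projection**

1. Divide the heights into windows $W_0=[-\infty,\varphi]$ and $W_i=(i-1+\varphi,\,i+\varphi]$ for $1\le i\le j$.
2. Draw $i\in\{0,\dots,j\}$ with probability proportional to
 $$c_0=1,\qquad c_1=2\varphi,\qquad c_i=2^{i-1}(1+\varphi)\quad(i\ge2).$$
3. If $i=0$, retain the eigenvalues of both signs in $W_0$ and in a uniformly random arc of length $1-\varphi$ of $W_1$, with the endpoints of $W_1$ identified.
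4. If $i\ge1$, retain both signs in $W_i$. In $W_0,\dots,W_{i-1}$, retain one sign, chosen by a single fair coin. Zero counts as positive.
5. Deflate all other eigenpairs into $H$. Return $\Pi(H)+\frac12R(I+g(R))$, with $g$ as constructed in Appendix B.

### 2.3 Rank Analysis

For $T=j+\varphi$ as above, define

$$\mathcal E(T)=2^j(1+\varphi),\qquad \psi_{\rm psd}(T)=\frac12-\frac1{2(\mathcal E(T)-1)},\qquad \psi_{\rm pol}(T)=1-\frac1T.$$

**Theorem 1 (The rank required for gain $T$).** *Fix $T_0>1$. Let $m\ge2$ and $T=b/m\in[1,T_0]$. For $\star\in\{\mathrm{psd},\mathrm{pol}\}$ and every $n$,*

$$\left|\frac{k_\star(n,m,b)}n-\psi_\star(T)\right|\le C_{T_0}\left(\frac{\log^2m}m+\Big(\frac{m^2}n\Big)^{1/3}\right).$$

Appendices B and C prove the two directions. For example, deflating a fraction $\delta\le1/3$ multiplies the guaranteed number of bits of the projection by $(1-\delta)/(1-2\delta)$ in the limit. The theorem needs only $n\gg m^2$, so it covers filters whose degree far exceeds the dimension. A condition of this order is unavoidable, because interpolating all the spectral values costs $O(\sqrt n)$ products (Paterson and Stockmeyer, 1973).

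**Theorem 2 (Bounded filters).** *Fix a noninteger $T>1$, let $b=Tm$, and let $m$ be sufficiently large in terms of $T$. If only bounded filters are allowed, the least rank that suffices on every input is*

$$\psi_\star(\lceil T\rceil)\,n+O_T(1).$$

Thus a small deflated fraction gives a worst-case gain only if the filter is allowed to be large on the part of the interval that deflation has emptied.

Finally, we drop the requirement that the low-rank terms be spectral components. A *corrected program* of rank $k$ starts from $I$, the square input $A$, and any matrices $E_1,E_2,\dots$ whose ranks sum to at most $k$. It forms transposes, linear combinations, and at most $m$ products. The program and the $E_l$ may depend arbitrarily on $A$. This model includes deflation with inexact singular vectors.

**Theorem 3 (Arbitrary low-rank corrections).** *Fix $T>1$. Let $m\ge C_T$, $n\ge C_Tm^2$, and $b\ge Tm$. For either problem on $n\times n$ inputs, the least rank for which a corrected program succeeds on every input is $\Theta_T(n/m^2)$. The upper bound is attained with zero error.*

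The upper bound uses a rank-$k$ update that preserves the polar factor and leaves at most $\lceil n/(k+1)\rceil$ distinct singular values. We build this update from a full decomposition of $A$, so it is an existence result rather than a practical method. Appendix D proves Theorems 2 and 3.

## 3 Conclusion

We have determined the asymptotic worst-case value of spectral deflation for both of its applications. A small deflated fraction guarantees only a small gain, and with bounded filters it guarantees none. Larger gains at small rank must come from the structure of the inputs, such as the dominant heads observed by Sun et al.

Our constants are not optimized, so the theorems make no numerical prediction for the short filters used in practice. The unbounded filters may also amplify errors in the deflated directions. The corresponding laws in finite precision remain open.

### AI use statement

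This paper and its proofs were produced by an AI system. The proofs have not been machine-checked, and no experiments are reported.

## A Related Work

**Deflation.** The closest work is Sun et al. (2026), which supplies the scheme (1) and its two applications. They bound the improvement for a given matrix and filter. We optimize over the filter and the deflated set, and prove matching lower bounds. Removing eigenvalues near zero is a standard aid for the sign function (van den Eshof et al., 2002). Computing $\Pi(Z)$ from the eigenpairs of the less frequent sign (Rontsis et al., 2022) accounts for the limit $1/2$ in Table 1. We know of no earlier determination of the trade-off between rank zero and this limit.

**Filter design.** Eremenko and Yuditskii (2007) give the asymptotic error of best polynomial approximation to the sign function on two intervals. Amsel et al. (2025) and Kang et al. (2025) construct optimal compositions of low-degree polynomials. Amsel et al. (2026, §6.3) pose the problem for general polynomials of cost $m$, and Du and Su (2026) optimize such circuits numerically. These works require accuracy on whole intervals, whereas deflation allows a filter to fail on a set of its choice. Yang et al. (2026) and Topollai and Choromanska (2026) adapt the coefficients to the input, which our lower bounds permit.

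**Techniques.** Lemma 9 is a discrete, two-sided version of the logarithmic-measure estimates of Beurling (1933) and Barry (1963). Musco et al. (2018) showed that $O(\log^2\kappa)$ tiny intervals in $[1/\kappa,1]$ can force degree $\kappa^{\Omega(1)}$ for approximating $1/x$. We use the same idea, but need the sharp exponent and arbitrary subsets of the intervals. Random test points for polynomials of low cost go back to Heintz and Schnorr (1980). Lemma 5 adapts the Chebyshev window of Dolph (1946). The update in Theorem 3 is an instance of the converse interlacing theorem of Thompson (1976).

## B Proof of Theorem 1: Upper Bound

We prove the following guarantee for the rules of §2.2.

**Proposition 4.** *Let $T\ge1$ and $\mu=b/T$. For either problem, every input is solved by a deflated filter of rank at most $\psi_\star(T)n$ and cost at most $\mu+O(\log^2b)$. If $T$ is an integer, the filter can be taken bounded.*

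This implies the upper bound in Theorem 1. We may assume that $m$ is large. Apply the proposition with gain $T'=b/(m-C\log^2b)$. Then $T'-T=O_{T_0}(\log^2m/m)$, and both functions $\psi_\star$ are 1-Lipschitz on $[1,\infty)$.

We first build a sign filter for two bands, and then count the retained components. Every intermediate polynomial in Lemmas 5–7 is even or odd, so these filters apply to rectangular matrices at the same cost.

The Newton–Schulz map $\mathcal N(x)=(3x-x^3)/2$ has cost two, preserves $[0,1]$, and satisfies $1-\mathcal N(x)^2\le(1-x^2)^2$ there. Hence

$$0\le1-\mathcal N^{\circ t}(x)\le\exp(-2^tx^2)\qquad(0\le x\le1).\tag{2}$$

**Lemma 5 (Window).** *For $c,\eta\in(0,1/2]$ there is an even polynomial $w$ of cost at most $\log_2(1/c)+O(\log\log(4/\eta))$ with the following properties: $0\le w\le1$ on $[-1,1]$; $w\ge1/2$ for $|x|\le c/2$; and $w\le\eta$ for $c\le|x|\le1$.*

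*Proof.* Let $d\in[1/c,2/c)$ be a power of two. Put $y(x)=\mathsf T_d(1+c^2-x^2)$, where $\mathsf T_d$ is the Chebyshev polynomial. Since $\mathsf T_{2l}=2\mathsf T_l^2-1$, this costs at most $1+\log_2d$.

For $c\le|x|\le1$ we have $|y|\le1$. For $|x|\le c$ we have $1\le y\le\cosh(\sqrt2\,dc)<9$. For $|x|\le c/2$, convexity and $\mathsf T_d'(1)=d^2$ give $y\ge7/4$.

Thus $\tilde y=(y-3/2)/8$ lies in $[-1,1]$. It is at most $-1/16$ for $c\le|x|\le1$, and at least $1/32$ for $|x|\le c/2$. By (2), $w=\frac12(1+\mathcal N^{\circ t}(\tilde y))$ works with $t=O(\log\log(4/\eta))$. ∎

**Lemma 6 (Compression).** *Let $0<\beta\le1$ and $\lambda=\log_2(4/\beta)$. There is an odd polynomial $\phi_\beta$ of cost at most $\log_2(1/\beta)+O(\log^2\lambda)$ such that*

$$\frac{\min(x/\beta,1)}{4\lambda^2}\le\phi_\beta(x)\le\min(x/\beta,1)\qquad(0\le x\le1).$$

*Proof.* If $\beta\ge1/4$, take $\phi_\beta(x)=x$. This satisfies the bounds with denominator $4$.

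Otherwise let $c=\sqrt\beta$, take $w$ from Lemma 5 with $\eta=c$, and put $\chi(x)=\frac x2(1+w(x)/c)$. On $[0,1]$ we have $0\le\chi(x)\le\min(x/c,1)$. Also $\chi(x)\ge x/(4c)$ for $x\le c/2$, and $\chi(x)\ge c/4$ for $x\ge c/2$. Therefore

$$\tfrac14\min(x/\beta,1)\le\min(\chi(x)/c,1)\le\min(x/\beta,1).$$

Define $\phi_\beta=\phi_c\circ\chi$. Each level of this recursion halves $\log_2(1/\beta)$, so its depth $d$ satisfies $2^d\le\lambda$. The final denominator is $4^{d+1}\le4\lambda^2$. The leading costs of the windows sum to at most $\log_2(1/\beta)$, and each level adds $O(\log\lambda)$. ∎

**Lemma 7 (Two bands).** *Let $\varepsilon/4\le\ell\le\alpha\le\beta\le1$. There is an odd polynomial $s$ of cost at most*

$$\log_2(\alpha/\ell)+\log_2(1/\beta)+O(\log^2b)$$

*that maps $[\ell,\alpha]\cup[\beta,1]$ into $[1-\varepsilon,1]$, and $[0,\ell]$ into $[0,1]$.*

*Proof.* Put $K=4(b+4)^2$. If $\alpha/\beta\ge1/(2K)$, follow $\phi_\ell$ by $O(\log b)$ Newton–Schulz steps. Ignoring the gap adds at most $\log_2(2K)$ to the cost.

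Otherwise take $w$ from Lemma 5 with $c=1/K$ and $\eta=\alpha/\beta<c/2$. Put

$$y=\phi_\beta(x),\qquad z=\tfrac y2\big(1+w(y)/\eta\big).$$

If $x\in[\beta,1]$, then $y\in[1/K,1]$, so $z\in[1/(2K),1]$. If $x\in[0,\alpha]$, then $x/(K\beta)\le y\le\eta$, so $x/(4K\alpha)\le z\le1$.

Both bands are therefore mapped into $[\ell',1]$, where $\ell'=\ell/(4K\alpha)$. Finish with $\phi_{\ell'}$ and $O(\log b)$ Newton–Schulz steps. ∎

The case $\alpha=\beta$ is a single band, and then $|s|\le1$ on $[-1,1]$.

**Proof of Proposition 4.**

*Step 1: the polar factor.* Each singular value is retained with probability $1/T$, so some arc retains at least $n/T$ of them. The retained heights lie in at most two intervals of total length one. After rescaling by the top of the upper band, Lemma 7 gives a filter of cost $\mu+O(\log^2b)$. If $T$ is an integer, use instead the most populated of the intervals $[i-1,i]$. This is a single band, so the filter is bounded.

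*Step 2: the rank in Algorithm 1.* Write $\mathcal E=\mathcal E(T)$. For $i\ge1$ we have $c_0+\dots+c_i=2^i(1+\varphi)-1$, so the total weight is $\mathcal E-1$. The weight of the outcomes that retain a given eigenvalue is

$$\begin{aligned}
&1+\tfrac12(\mathcal E-2)&&\text{in }W_0,\\
&(1-\varphi)+2\varphi+\tfrac12\big(\mathcal E-2(1+\varphi)\big)&&\text{in }W_1,\\
&2^{i-1}(1+\varphi)+\tfrac12\big(\mathcal E-2^i(1+\varphi)\big)&&\text{in }W_i,\ i\ge2.
\end{aligned}$$

Each expression equals $\mathcal E/2$. Every eigenvalue is therefore deflated with probability $1-\mathcal E/(2(\mathcal E-1))=\psi_{\rm psd}(T)$. Some outcome has rank at most $\psi_{\rm psd}(T)n$.

*Step 3: the filter in Algorithm 1.* The error at a retained eigenvalue $x$ is $\frac{|x|}2|g(x)-\operatorname{sign}x|$.

If $i=0$, the retained nonnegative heights lie in at most two intervals of total length one, the lower of which starts at zero. Let $\theta$ be the magnitude at the top of the upper interval, and take $g(x)=s(x/\theta)$ from Lemma 7. The error is at most $\varepsilon/2$ on the bands, and at most $|x|/2$ for $|x|\le\varepsilon$.

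If $i\ge1$, let $a$ and $\theta=2^\mu a$ be the magnitudes at the ends of $W_i$. Suppose the coin chose the positive sign; the other case is symmetric. The retained eigenvalues lie in $[-\theta,-a]\cup[0,\theta]$. The variable $y=(x+a/2)/(2\theta)$ satisfies $2^{-\mu}/4\le|y|\le1$ there, and has the sign of $x$ when $x\neq0$. Take $g(x)=s(y)$ for this single band.

Both cases cost $\mu+O(\log^2b)$. When $\varphi=0$, both use a single band, so the filter is bounded. ∎

## C Proof of Theorem 1: Lower Bound

We construct a finite set of magnitudes on which every polynomial of low cost fails often. We then assign multiplicities to these magnitudes.

Let $b\ge20$, and let $S$ be an integer with $b^2\le S\le2b^4$. In particular $S\le2^b$. Put

$$h=\frac{b\ln2}S,\qquad\Delta=\log b+\frac{b^2}{\sqrt S}.$$

The *cells* are the intervals $J_i=(\varepsilon e^{(i-1)h},\varepsilon e^{ih}]$ for $1\le i\le S$, and their reflections $-J_i$. Each has logarithmic length $\int dx/|x|=h$.

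**Proposition 8 (A hard set of magnitudes).** *There are points $x_i\in J_i$ such that every polynomial $p$ of cost at most $m\le b$ has the following properties.*

*(a) At most $(m+C\Delta)S/b$ indices $i$ satisfy both $|p(x_i)-1|\le\frac12$ and $|p(-x_i)+1|\le\frac12$.*

*(b) Call a sample $x=\pm x_i$ resolved if $|p(x)-x_+|\le\varepsilon$. There are an index $i_0$ and a sign such that:*

- *at most $C\Delta S/b$ resolved samples of that sign have index at most $i_0$;*
- *at most $2(m+C\Delta)S/b$ resolved samples, counting both signs, have index above $i_0$.*

Divide each $J_i$ into $G=\lceil2^{6b}\rceil$ equal parts. Call their right endpoints, and the reflections of these, the *grid points*. Grid points in one cell are at least $\varepsilon h/G$ apart.

### C.1 A Polynomial Resolves Few Cells

**Lemma 9.** *Let $s$ be a real polynomial of degree at most $2^m$, where $m\le b$. Call $x\neq0$ good if $|s(x)-\operatorname{sign}x|\le1/2$. Suppose that $[-r,r]$ contains good points of both signs, where $\varepsilon\le r\le1$. Let $N_\star$ be the number of cells contained in $\{|x|>r\}$ that have more than $2^{b+1}$ good grid points. Then*

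$$N_\star\le2(m+C\Delta)S/b.$$

*Proof.*

*Step 1: real zeros.* The polynomial $s$ has a zero $x_0\in[-r,r]$. Factor

$$q(x)=1-\tfrac45s(x)^2=\prod_{l=1}^N\big(1-\omega_l(x-x_0)\big),\qquad N\le2^{m+1}.$$

Put $\tau_l=\operatorname{Re}\omega_l$ and $Q(x)=\prod_l(1-\tau_l(x-x_0))$. Since $q'(x_0)=0$, we have $\sum\tau_l=0$. On the real line $|Q|\le|q|$, so $|Q|\le4/5$ at every good point.

We claim that

$$4r^2\sum_l\tau_l^2>1/5.\tag{3}$$

Otherwise, the inequality $\ln(1-v)\ge-v-v^2$ for $|v|\le1/2$ gives $\ln Q\ge-1/5>\ln(4/5)$ throughout $[-r,r]$. This is impossible, because that interval contains a good point.

*Step 2: an integral bound.* Let $u=\ln|Q|$. Let $\nu(x)$ count the zeros of $Q$ between $x_0$ and $x$, with multiplicity. For almost every real $x$, define

$$\vartheta(x)=\frac1\pi\arg\big(u(x)+\mathrm i\pi\nu(x)\big)\in[0,1].$$

For $\operatorname{Im}z>0$, let $F(z)=\sum_l\operatorname{Log}(1-\tau_lz)$, using the principal branch. Integrating the contribution of each zero gives

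$$\Phi(z):=-\frac{F(z)}z=\int_{\mathbb R}\frac{\nu(x_0+t)}{|t|}\,\frac{dt}{t-z}.$$

Hence $\operatorname{Im}\Phi>0$. Every such analytic function has the exponential representation (Aronszajn and Donoghue, 1956)

$$\operatorname{Log}\Phi(z)=c+\int_{\mathbb R}\Big(\frac1{t-z}-\frac t{1+t^2}\Big)\xi(t)\,dt,\qquad \xi(t)=\frac1\pi\arg\Phi(t+\mathrm i0),$$

with $c$ real. Here $\Phi(t+\mathrm i0)=-u(x_0+t)/t+\mathrm i\pi\nu(x_0+t)/|t|$. Thus $\xi(t)=1-\vartheta(x_0+t)$ for $t>0$, and $\xi(t)=\vartheta(x_0+t)$ for $t<0$.

Define

$$\kappa(t)=\frac{|t|}{t^2+4r^2}-\frac{|t|}{t^2+16}\ge0,\qquad\text{so that}\quad\int_0^\infty\kappa=\ln\frac2r.$$

Subtracting the real parts of the representation at $z=4\mathrm i$ and $z=2r\mathrm i$ gives

$$\int_{\mathbb R}\vartheta(x_0+t)\,\kappa(t)\,dt=\ln\left|\frac{F(4\mathrm i)}{F(2r\mathrm i)}\right|.\tag{4}$$

By (3), $\operatorname{Re}F(2r\mathrm i)=\frac12\sum_l\ln(1+4r^2\tau_l^2)\ge\frac12\ln\frac65$. Also $|F'(\mathrm iy)|\le N/y$, so $|F(4\mathrm i)-F(2r\mathrm i)|\le N\ln(2/r)$. The right side of (4) is therefore at most $m\ln2+O(\log b)$.

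For $2r\le|x|\le1$ we have $|x|/2\le|x-x_0|\le|x|+r\le2$. Consequently

$$\kappa(x-x_0)\ge\frac1{|x|}-\frac r{x^2}-\frac{32r^2}{|x|^3}-\frac18.$$

The last three terms have integral $O(1)$ over this range. It follows that

$$\int_{2r\le|x|\le1}\vartheta(x)\,\frac{dx}{|x|}\le m\ln2+O(\log b).\tag{5}$$

*Step 3: each counted cell contributes about $h/2$.* Put $\eta=\varepsilon h/(2G)$ and $\Lambda=\ln(1/\eta)$, so that $1\le\Lambda=O(b)$. A zero of $Q$ is at distance less than $\eta$ from at most one grid point of a given cell. Since $N\le2^{b+1}$, each counted cell has a good grid point at distance at least $\eta$ from all zeros. Mark one such point in each counted cell.

On each half-line, group the cells contained in $\{|x|\ge2r\}$ into blocks of $a=\lceil\sqrt S/b\rceil$ consecutive cells, the last block possibly shorter. There are $O(b\sqrt S)$ blocks, and they miss only $O(1/h)$ counted cells.

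Fix a block $\mathcal B$ with $n_{\mathcal B}\ge1$ marked points. Suppose it contains $\nu_1$ zeros of $Q$, and that $\nu_0$ zeros lie between $x_0$ and $\mathcal B$. Write

$$u(x)=v(x)+\sum_{\zeta\in\mathcal B,\ Q(\zeta)=0}\ln|x-\zeta|.$$

The function $v$ is concave on $\mathcal B$. Let $x^*$ be the marked point of $\mathcal B$ at which $v$ is largest, and put $\mathcal B'=\{x\in\mathcal B:v(x)\le v(x^*)\}$. This set is a union of at most two intervals. It contains all the marked points of $\mathcal B$, which lie in distinct cells, so its logarithmic length is at least $(n_{\mathcal B}-4)h$.

On $\mathcal B'$ we have $u(x)\le u(x^*)+\Lambda\nu_1<\Lambda\nu_1$. We deduce that, almost everywhere on $\mathcal B'$,

$$\vartheta\ge\frac12-\frac{\Lambda\nu_1}{\nu_0+\nu_1},\tag{6}$$

where the fraction is read as zero if $\nu_1=0$. There are three cases.

- If $\nu_1=0$, then $u<0$, so $\vartheta\ge1/2$.
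- If $\nu_1>\nu_0$, the right side of (6) is negative.
- If $1\le\nu_1\le\nu_0$, then $\vartheta=\frac12-\frac1\pi\arctan\frac u{\pi\nu}\ge\frac12-\frac{\Lambda\nu_1}{\pi^2\nu_0}$, which implies (6).

The contribution of $\mathcal B$ to (5) is thus at least

$$\frac{(n_{\mathcal B}-4)h}2-ah\Lambda\,\frac{\nu_1}{\nu_0+\nu_1}.$$

Along each half-line, the fractions $\nu_1/(\nu_0+\nu_1)$ sum to at most $\sum_{l\le N}1/l=O(b)$. Summing over the blocks gives

$$\frac{hN_\star}2\le m\ln2+O\big(\log b+hb\sqrt S+ahb^2\big)=m\ln2+O(\Delta).$$

Substituting $h=b\ln2/S$ proves the lemma. ∎

### C.2 One Sample per Cell Suffices

We use two tests at a point $x$. The *sign test* is $|p(x)-\operatorname{sign}x|\le1/2$, and the *projection test* is $|p(x)-x_+|\le\varepsilon$.

For a given polynomial and test, a cell is *solid* if more than $2^{b+1}$ of its grid points pass. Given grid points $x_i\in J_i$, an index $i$ is *exceptional* if $x_i$ or $-x_i$ passes although its cell is not solid.

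**Lemma 10.** *The grid points $x_i\in J_i$ can be chosen so that, for either test, every polynomial of cost at most $b$ has fewer than $6(b+2)^2$ exceptional indices.*

*Proof.* The polynomials of cost at most $b$ are parametrized by the $P\le(b+2)^2$ coefficients of their linear combinations. For fixed $x$, induction over the products shows that $p(x)$ has degree less than $2^{b+1}$ in these coefficients. Each test is therefore a polynomial inequality of degree at most $2^{b+2}$.

We use Warren's bound (Warren, 1968; Goldberg and Jerrum, 1995): $N\ge P$ real polynomials of degree at most $d$ in $P$ variables take at most $(8edN/P)^P$ sign vectors in $\{-1,0,1\}^N$. With $N=2SG$, it shows that each test has at most $G^{2P}$ possible sets of passing grid points.

Fix one such set; it determines which cells are solid. Choose the $x_i$ independently and uniformly among the grid points of $J_i$. Each index is exceptional with probability at most $2^{b+2}/G$, independently of the others. The probability of at least $6P$ exceptional indices is at most

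$$(S\,2^{b+2}/G)^{6P}\le G^{-3P}.$$

A union bound over both tests gives failure probability at most $2G^{-P}<1$. ∎

**Proof of Proposition 8.** Take the points from Lemma 10. Since $S\ge b^2$, the number of exceptional indices is $O(\Delta S/b)$.

(a) Let $i_0$ be the least index with the stated property, if there is one. Every larger nonexceptional index with that property gives two solid cells for the sign test. Apply Lemma 9 with $s=p$ and $r=x_{i_0}$.

(b) We may assume that some sample is resolved. Let $x_*$ be one of least magnitude, and define

$$\tilde p(x)=2p(x)-x,\qquad s(x)=\frac{\tilde p(x)-\tilde p(x_*)}{x-x_*}.$$

Then $s$ is a polynomial of degree at most $2^m$. At a point that passes the projection test, $\tilde p(x)$ is within $2\varepsilon$ of $|x|$. If such a point also satisfies $|x|\ge13|x_*|$, then

$$|s(x)-\operatorname{sign}x|=\frac{\big|\tilde p(x)-|x|-\tilde p(x_*)+x_*\operatorname{sign}x\big|}{|x-x_*|}\le\frac{4\varepsilon+2|x_*|}{12|x_*|}\le\frac12.\tag{7}$$

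Call a resolved sample *far* if its magnitude is at least $13|x_*|$. Only $O(1/h)=O(S/b)$ resolved samples are not far.

If some sign has no far sample, take that sign and $i_0=S$. Otherwise let $i_0$ be the least index such that both signs have a far sample of index at most $i_0$. One sign has exactly one such sample, which gives the first bound.

By (7), Lemma 9 applies with $r=x_{i_0}$, and it counts every solid cell of index above $i_0$. Adding the exceptional indices gives the second bound. ∎

### C.3 The Hard Spectra

We may assume that $b\ge20$ and $n\ge b^2$, since otherwise Theorem 1 holds by enlarging its constant. Take $S=\lceil\min\{(nb)^{2/3},b^4\}\rceil$. Then

$$\frac\Delta m+\frac Sn=O_{T_0}\Big(\frac{\log m}m+\Big(\frac{m^2}n\Big)^{1/3}\Big).\tag{8}$$

**Polar factor.** Let $M$ have singular values $x_i$, with multiplicities $\lfloor n/S\rfloor$ or $\lceil n/S\rceil$. Since $p$ is odd, every retained $x_i$ has the property in Proposition 8(a). At most $n(m+C\Delta)/b+S$ singular values are retained. Together with (8), this proves the bound.

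**PSD projection.** Measure heights with $\mu=m$, so that each cell has length $T/S=b/(mS)$ in height. Write $T=j+\varphi$, and define

$$\rho(t)=2^{-\lceil t-\varphi\rceil}\quad(0<t\le T),\qquad\rho(t)=0\quad(t>T).$$

This function is nonincreasing, is at most one, and satisfies $2\rho(t+1)\le\rho(t)$. Its integral is $V=1+\varphi-2^{-j}\ge1/2$.

Give each of the eigenvalues $x_i$ and $-x_i$ the multiplicity

$$\Big\lfloor\frac n{2V}\int_{(i-1)T/S}^{iT/S}\rho\Big\rfloor.$$

Fill the remaining positions, of which there are at most $2S$, with zeros.

Every retained nonzero eigenvalue is resolved. Take $i_0$ from Proposition 8(b), and put $t_0=i_0T/S$. Below $t_0$, the cells of the resolved samples have total $\rho$-mass at most $\int_0^{t_0}\rho+C\Delta/m$. Above $t_0$, their total length in height is at most $2(1+C\Delta/m)$. Since $\rho$ is nonincreasing, their mass is largest when they are the lowest cells of both signs. The retained fraction is therefore at most

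$$\frac{\Psi(t_0)}{2V}+O\Big(\frac\Delta m+\frac Sn\Big),\qquad\Psi(t)=\int_0^t\rho+2\int_t^{t+1}\rho.$$

Almost everywhere, $\Psi'(t)=2\rho(t+1)-\rho(t)\le0$. Hence $\Psi(t_0)\le\Psi(0)=1+\varphi$. Finally,

$$\frac{1+\varphi}{2V}=\frac{\mathcal E(T)}{2(\mathcal E(T)-1)}=1-\psi_{\rm psd}(T).$$

With (8), this completes the proof of Theorem 1. ∎

On both hard spectra, retaining the lowest unit of height attains the bound up to the error term. Head deflation is therefore an asymptotically optimal choice of components on these inputs.

## D Proofs of Theorems 2 and 3

### D.1 Bounded Filters

For the upper bound, apply Proposition 4 with the integer gain $\lceil T\rceil$. The cost is $Tm/\lceil T\rceil+O(\log^2b)$, which is at most $m$ when $m$ is large.

For the lower bound, let $j=\lfloor T\rfloor$, and use only the magnitudes $y_i=(4\varepsilon)^{1-i/j}$ for $0\le i\le j$. Their consecutive ratio is $\lambda=2^{(b-2)/j}$. Since $T>j$, we have $\lambda>2^{m+4}$ for large $m$.

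In either problem, a retained value $x$ satisfies $|g(x)-\operatorname{sign}x|\le1/2$. Let $\theta=y_i$ be the largest retained magnitude. Bernstein's inequality states that a polynomial of degree at most $D$, bounded by $2$ on $[-\theta,\theta]$, satisfies $|g'(x)|\le2D/\sqrt{\theta^2-x^2}$ there. With $D=2^m$, it shows that $g$ varies by at most $2^{m+3}/\lambda<1/2$ on $[-\theta/\lambda,\theta/\lambda]$.

For the polar factor $g(0)=0$, so only the level $y_i$ can be retained. With equal multiplicities, the deflated fraction is at least $1-1/(j+1)=\psi_{\rm pol}(j+1)$.

For the projection, only one sign can be retained below $y_i$. Give each of $\pm y_l$ a multiplicity proportional to $2^{-l}$. The retained weight is at most

$$\sum_{l<i}2^{-l}+2\cdot2^{-i}=2,$$

out of a total of $4-2^{1-j}$. The deflated fraction is at least $(2^j-1)/(2^{j+1}-1)=\psi_{\rm psd}(j+1)$.

Rounding the multiplicities to integers with sum $n$ changes these counts by $O(j)$. ∎

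### D.2 Arbitrary Low-Rank Corrections

*Lower bound.* It suffices to treat $b=Tm$, since increasing $b$ only makes either problem harder. Apply Proposition 8 with $S=\lceil C_1b^2\rceil$. Choose $C_1$ large in terms of $T$, so that $m+2C\Delta<b$ for all large $m$.

No polynomial of cost $m$ then passes either test at all the samples $\pm x_i$. For the sign test, part (a) would give $b\le m+C\Delta$. For the projection test, part (b) would give $i_0\le C\Delta S/b$ and $S-i_0\le(m+C\Delta)S/b$, hence $b\le m+2C\Delta$.

Let $A$ be symmetric with eigenvalues $\pm x_i$, each of multiplicity at least $\lfloor n/(2S)\rfloor$. This is an admissible input for both problems, and $\operatorname{polar}(A)=\operatorname{sign}(A)$.

Suppose that $2k<\lfloor n/(2S)\rfloor$. For each eigenvalue $\lambda$ there is then a unit eigenvector $v$ with $E_lv=E_l^\top v=0$ for all $l$. By induction, every matrix $Y$ formed by the program satisfies

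$$Yv=Y^\top v=p_Y(\lambda)v.$$

Here $p_Y$ is the polynomial obtained by replacing $A$ with $x$, replacing each $E_l$ with zero, and ignoring transposes. The polynomial of the output has cost at most $m$. If the program succeeded, this polynomial would pass the relevant test at every sample, a contradiction. Hence $k\ge\frac12\lfloor n/(2S)\rfloor=\Omega_T(n/m^2)$.

*Upper bound.* Write $A=U|A|$, where $U$ is orthogonal and $|A|=(A^\top A)^{1/2}$. Let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $|A|$, and set $\sigma_i=\infty$ for $i>n$.

Divide the indices $1,\dots,n$ into $d=\lceil n/(k+1)\rceil$ consecutive groups of size at most $k+1$. Let $\bar\sigma_i$ be the largest value in the group of $i$. For $0\le l\le k$, define

$$\sigma_i^{(l)}=\min(\bar\sigma_i,\sigma_{i+l}).$$

Then $\sigma^{(0)}=\sigma$ and $\sigma^{(k)}=\bar\sigma$. Consecutive lists interlace:

$$\sigma_1^{(l)}\le\sigma_1^{(l+1)}\le\sigma_2^{(l)}\le\dots\le\sigma_n^{(l)}\le\sigma_n^{(l+1)}.$$

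Whenever two lists interlace in this way, a real symmetric matrix with the first spectrum can be given the second by adding $zz^\top$ for a suitable real vector $z$ (Horn and Johnson, 2013, §4.3). After $k$ such steps we obtain a PSD matrix $E$ of rank at most $k$ for which $|A|+E$ has at most $d$ distinct eigenvalues.

Supply the correction $UE$, and form $A'=A+UE=U(|A|+E)$. Choose a polynomial $q$ of degree less than $d$ with $q(\bar\sigma_i^2)=1/\bar\sigma_i$ for all nonzero $\bar\sigma_i$. Then

$$X=A'q(A'^\top A')=UP,$$

where $P$ is the orthogonal projector onto the range of $|A|+E$. This range contains the range of $|A|$.

For the polar factor, $P=I$ and $X=\operatorname{polar}(A)$. For the projection, $X^\top A=P|A|=|A|$, so $\Pi(A)=\frac12(A+X^\top A)$.

A polynomial of degree less than $d$ has cost $O(\sqrt d)$ (Paterson and Stockmeyer, 1973). Thus $m$ products suffice for some $k=O(n/m^2)$. ∎
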